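# Steering Fairness via Federated Reweighting: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for fair federated learning let a server reweight the sensitive groups while the clients train by FedAvg. They rely on a property of centralized training: changing the weights moves the disparity in the intended direction. Does this property survive local steps? We show that, for smooth strongly convex losses, the answer is governed by an exact threshold on how much the clients' disparity gradients differ. Below the threshold, the FedFB algorithm converges to fair weights whenever they exist, for any number of groups, with a constant local step size and a weight update in every round. Above it, *every* smooth vector field occurs as the map from weights to disparities, and the number of retrainings needed by any reweighting rule jumps from $O(A\log(1/\varepsilon))$ to $\Omega(\varepsilon^{-(A-1)})$ for $A$ groups. Arbitrary behavior already occurs in logistic regression with two clients and two local steps, where it can be produced from one fixed dataset just by choosing which client holds which samples.

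## 1 Introduction

Reweighting is one of the simplest ways to train a classifier that satisfies a group fairness notion such as demographic parity. It is attractive on decentralized data, because the server only needs a few aggregate statistics to adjust the weights. The server, however, does not control how the model reacts to them. This raises the question we study: *when a federated server changes the group weights, what can happen to the disparity?* Consider the following two approaches.

**Centralized Reweighting (FB).** FairBatch (Roh et al., 2021) minimizes a weighted loss, measures a surrogate of the disparity, and adjusts the weights. It works because an exact minimizer responds monotonically: penalizing a quantity more cannot increase it.

**Reweighting + FedAvg (FedFB).** Zeng, Chen and Lee (2021) keep the weight update and replace the minimization by FedAvg (McMahan et al., 2017). They argue that FedFB mimics FB and so inherits its insensitivity to heterogeneity. Their convergence theorem covers two groups, in the limit where FedAvg reaches the pooled minimizer between weight updates. Their implementation uses 30 local epochs and updates the weights in every round.

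**Goal and Main Contributions.** With several local steps of constant size, FedAvg does not in general reach the pooled minimizer. One might expect the feedback loop to absorb this bias, since the server observes the disparity of the model it actually has. A toy example shows that it may not.

Let two clients minimize $\frac12w^2+\theta(-w)$ and $\frac92w^2+\theta(3w)$, where $\theta$ is the weight and the terms in parentheses are the local disparities. The global disparity is their average, $w$. The pooled minimizer is $-\theta/5$, whereas the average of the local minimizers is $+\theta/3$. A server that raises $\theta$ to reduce a positive disparity therefore increases it.

We determine exactly when such reversals are possible and how far they can go.

- We identify a threshold $B^\star$ on the dissimilarity of the clients' disparity gradients. Below it, FedFB converges, for any number of groups and any update frequency (Thm. 1).
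- Above it, the response to the weights is arbitrary (Thm. 2), and in the worst case no reweighting rule improves on the rate of grid search (Corollary 3).
- For logistic regression with FedFB's own surrogate, the split of one dataset between two clients can prescribe both the surrogate and the true demographic parity gaps as functions of the weights (Thm. 5). FedFB can then turn a nearly fair model into a very unfair one, or circle forever (Corollary 6).

## 2 Related work

**Federated Fair Learning.** The convergence guarantees we know for federated reweighting make client drift small or remove it. Rodríguez-Gálvez et al. (2021) and Papadaki et al. (2022) use one local step. Deng et al. (2020) use step sizes that shrink with the horizon. Zeng et al. (2021) invoke the decaying-step analysis of X. Li et al. (2020). Yu et al. (2023) correct the drift with control variates. We keep the drift and ask whether reweighting still works.

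**Client Drift.** The bias of FedAvg's fixed point is well studied (Malinovskiy et al., 2020; Pathak and Wainwright, 2020; Wang, 2026). Sun and Wei (2022) show that local descent–ascent also has incorrect fixed points. Closest to us, Charles and Rush (2022) show that FedAvg's update on the *model* need not be a gradient field, and give a non-convex example with periodic orbits. In our setting that update is a contraction, and the instability lies in how its fixed point depends on the *weights*. We know of no earlier threshold or universality theorem for this dependence.

**Arbitrary Dynamics.** Thm. 2 is modeled on the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974), which says that aggregating rational consumers gives an essentially arbitrary excess demand. Here the weights play the role of prices. Andrade et al. (2021) prove a result of this kind for learning in games. Our representation of matrices by discs in the complex plane follows the idea of scaled relative graphs (Ryu et al., 2022).

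## 3 Analysis of FedFB with Local Steps

This section defines the threshold and describes both sides of it. The proofs are in Secs. A–C.

**Problem Setting.** There are $A\ge2$ groups and $I$ clients of equal size. We write $m=A-1$, and $\operatorname{avg}_i$ for the average over clients. The weights $\theta$ range over a compact convex set $\Theta\subset\mathbb R^m$ with nonempty interior. Fix $0<\mu<\beta$, $\kappa=\beta/\mu$, and a local step size $0<\gamma\le1/\beta$.

An *instance* gives each client a $C^2$ loss $L_i:\mathbb R^d\to\mathbb R$ and a $C^2$ disparity surrogate $F_i:\mathbb R^d\to\mathbb R^m$ such that
$$f_i(w;\theta)=L_i(w)+\langle\theta,F_i(w)\rangle$$
has Hessian eigenvalues in $[\mu,\beta]$ for all $w$ and all $\theta\in\Theta$. The global surrogate is $F=\operatorname{avg}_iF_i$. The FedFB objective has this form, as we recall in Sec. 4.

One round of FedAvg, denoted $T_\theta$, runs $E$ gradient steps of size $\gamma$ on every $f_i(\cdot;\theta)$ and averages the results. We allow $E=\infty$, which means exact local minimization. The map $T_\theta$ is a $(1-\gamma\mu)$-contraction, so it has a unique fixed point $w(\theta)$. We define the *response*
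$$Z(\theta)=F(w(\theta)),$$
and call $\theta$ *fair* if $Z(\theta)=0$. For $E=1$, the fixed point is the pooled minimizer, and we denote the response by $Z_{\rm cen}$.

FedFB with $k\ge1$ rounds per weight update is
$$w_{t+1}=T_{\theta_t}^k(w_t),\qquad \theta_{t+1}=\Pi_\Theta\Big(\theta_t+\alpha_t\frac{F(w_{t+1})}{\|F(w_{t+1})\|_*}\Big).\tag{1}$$
Here $\|v\|_*^2=\|v\|^2+(\sum_av_a)^2$ is the normalization of Zeng et al., and $0/0=0$. The projection $\Pi_\Theta$ keeps the weights admissible. As in their analysis, the surrogate is evaluated at the averaged model, and the steps $\alpha_t>0$ satisfy $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.

Let $G_i(w)$ be the $d\times m$ matrix of gradients of $F_i$, and let $G=\operatorname{avg}_iG_i$. An instance is *$B$-dissimilar* if, at every $w(\theta)$ and for every $u\ne0$,
$$Gu\neq0\quad\text{and}\quad\operatorname{avg}_i\|G_iu\|\le B\,\|Gu\|.$$
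Necessarily $B\ge1$. This is a first-moment version of the dissimilarity of T. Li et al. (2020), applied to the surrogates. The losses $L_i$ may differ arbitrarily.

**The Threshold.** Let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[z_-,z_+]=[1-\gamma\beta,\,1-\gamma\mu]$. For finite $E$, put
$$\mathcal Q=\{1+z_1+z_1z_2+\dots+z_1\cdots z_{E-1}:z_e\in\mathbb D\},\qquad \varphi=\max_{z_e\in\mathbb D}|\arg(1-z_1\cdots z_E)|<\tfrac\pi2 .$$
For $E=\infty$, let $\mathcal Q$ be the disc with diameter $[1/(\gamma\beta),1/(\gamma\mu)]$, and let $\varphi=0$. Define
$$B^\star=\inf\Big\{\frac{\sum_j|g_j|}{|\sum_jg_j|}\ :\ \Big|\arg\sum_jg_j\Big|\le\varphi,\ \ \operatorname{Re}\sum_jq_jg_j<0\Big\},\tag{2}$$
where the infimum is over finite families $g_j\in\mathbb C$, $q_j\in\mathcal Q$ with $\sum_jg_j\ne0$. This number depends only on $\gamma\mu$, $\gamma\beta$ and $E$. It does not depend on the dimension or on the number of groups.

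### 3.1 FedFB converges below the threshold

**Theorem 1 (Convergence below the threshold).** *Suppose the surrogates are affine and the instance is $B$-dissimilar with $B<B^\star$. Then, for some $\sigma>0$,*
$$\langle Z(\theta)-Z(\theta'),\theta-\theta'\rangle\le-\sigma\|\theta-\theta'\|^2\qquad(\theta,\theta'\in\Theta).\tag{3}$$
*If $\Theta$ contains a fair weight $\theta^\star$, then it is unique, and FedFB satisfies $\theta_t\to\theta^\star$ and $F(w_t)\to0$ for every $k\ge1$ and every initialization.*

Thm. 8 in Sec. A extends this to nonlinear surrogates.

**Remark 1.** The limit model can be far from the pooled minimizer, yet its surrogate disparity is exactly zero. Below the threshold, the feedback loop does absorb the effect of drift on fairness.

### 3.2 FedFB can follow any vector field above the threshold

**Theorem 2 (Universality above the threshold).** *Let $B>B^\star$, let $V:\mathbb R^m\to\mathbb R^m$ be any smooth map, and let $\theta^\circ\in\Theta$. There is a $B$-dissimilar instance with linear surrogates, in dimension $5m+1$, such that*
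$$Z(\theta)=V(\theta)\quad\text{for all }\theta\in\Theta .$$
*On the same instance, $Z_{\rm cen}$ satisfies (3) and vanishes at $\theta^\circ$.*

Centralized reweighting thus solves all of these instances. Under FedAvg they may have no fair weight, many fair weights, or a single one that repels the iterates. As soon as the bound on dissimilarity permits a reversal, it permits everything.

A better rule for updating the weights does not help. Say that a *retraining* submits some $\theta\in\Theta$ and returns $w(\theta)$ and $Z(\theta)$ exactly.

**Corollary 3 (Cost of finding fair weights).** *Suppose a fair weight exists, and the server must output $\theta$ with $\|Z(\theta)\|\le\varepsilon$.*

1. *Under the assumptions of Thm. 1, if $Z$ is $K$-Lipschitz, then $O\big(m\log(2+K^2\operatorname{diam}(\Theta)/(\sigma\varepsilon))\big)$ retrainings suffice.*
2. *For every $B>B^\star$, a randomized server that succeeds with probability $1/2$ on all $B$-dissimilar instances with linear surrogates and $1$-Lipschitz response needs $\Omega(\varepsilon^{-m})$ retrainings. The implied constant depends only on $\Theta$.*

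Grid search attains the rate in the second statement.

### 3.3 The size of the threshold

**Proposition 4 (Values of $B^\star$).**

1. *$B^\star=\infty$ if $E=1$, and $B^\star<\infty$ if $E\ge2$.*
2. *If $E=\infty$, then $B^\star=(\kappa+1)/(\kappa-1)$.*
3. *If $\kappa$ is fixed, $E\ge2$ and $\gamma\beta E\to0$, then*
$$B^\star=(1+o(1))\,\frac{8\sqrt\kappa}{(\kappa+1)\,\gamma(\beta-\mu)(E-1)} .$$
4. *If $E=2$, $\gamma=1/\beta$ and $\kappa\ge72$, then $B^\star=1$.*

By the third statement, for large $B$ and $\kappa$, the safe amount of local work $\gamma\beta(E-1)$ is about $8/(B\sqrt\kappa)$. By the fourth, two standard gradient steps on a moderately conditioned problem allow arbitrary responses at every dissimilarity above $1$. Sec. C gives explicit bounds for all parameters.

## 4 FedFB on Logistic Regression

The losses in Thm. 2 are general convex functions. We now show that the same phenomenon occurs with finite datasets and with the true disparity.

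Take groups of equal size, features of norm at most $1$, and two clients that each hold half of every group. Let $L^{(i)}_{y,a}(w)$ be the total logistic loss of client $i$'s samples with label $y$ in group $a$, divided by the number of its samples in group $a$. With a ridge term, the FedFB objective for demographic parity is
$$\frac\mu2\|w\|^2+\sum_{a=0}^{m}\Big[\lambda_aL^{(i)}_{0,a}(w)+\Big(\frac2A-\lambda_a\Big)L^{(i)}_{1,a}(w)\Big],\qquad\lambda_a\in[0,2/A].$$
Its surrogate is $F_{i,a}=D_{i,a}-D_{i,0}$, where $D_{i,a}$ is $L^{(i)}_{0,a}-L^{(i)}_{1,a}$ minus the fraction of label $0$ in group $a$.

The update of Zeng et al. preserves $\sum_a\lambda_a=1$. We can therefore write $\lambda_a=1/A+\theta_a$ for $a\ge1$, and $\lambda_0=1/A-\sum_a\theta_a$. Up to a term independent of $w$, the objective becomes $f_i(w;\theta)$, with
$$\beta=\mu+\tfrac12,\qquad\Theta=\{\theta:|\theta_a|\le1/A,\ |\textstyle\sum_a\theta_a|\le1/A\}.$$
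For the classifier $\hat y=\mathbf 1\{\langle x,w(\theta)\rangle>0\}$, define the true gaps on the pooled data,
$$\mathrm{Gap}_a(\theta)=\mathbb P(\hat y=1\mid\text{group }a)-\mathbb P(\hat y=1\mid\text{group }0).$$

**Theorem 5 (The split prescribes the response).** *Fix $A\ge2$, $2\le E<\infty$, $\mu>0$, $\gamma\le1/\beta$ and $\varepsilon>0$. Let $\mathcal V$ be a family of continuous maps $\Theta\to[-\frac12,\frac12]^m$ that is compact in the uniform norm. There are a finite dataset in $\mathbb R^{2A}$ and a constant $c_0>0$ with the following properties.*

1. *Under centralized training, $Z_{\rm cen}(\theta)/c_0$ and $\mathrm{Gap}(\theta)$ are within $\varepsilon$ of $-\theta$.*
2. *For every $V\in\mathcal V$, the dataset has a split between two clients under which $Z(\theta)/c_0$ and $\mathrm{Gap}(\theta)$ are within $\varepsilon$ of $V(\theta)$. The two clients hold equally many samples of each label in each group.*

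*The bounds hold in every coordinate and for all $\theta\in\Theta$.*

The constant $c_0$ is small, but it cancels in the normalized update (1). The surrogate is nearly proportional to the true gap, so the failures below are not caused by a poor surrogate.

**Corollary 6 (Two failures of FedFB).** *Fix $E$, $\mu$ and $\gamma$ as in Thm. 5. Start FedFB at $\theta_0=0$ from the FedAvg model $w(0)$. There are two-client logistic regression problems on which the following hold for all $k\ge1$, whenever $\sup_t\alpha_t$ is small enough.*

1. *With two groups, the initial model has gap at most $3\varepsilon$ in absolute value, and FedFB converges to a model with gap at least $\frac12-\varepsilon$. Here $\varepsilon\in(0,\frac14)$ can be prescribed.*
2. *With three groups, the weights stay in an annulus and wind around it infinitely often.*

**Remark 2.** This does not contradict the theorem of Zeng et al., whose inner loop reaches the pooled minimizer by means of decaying local steps. It shows that no fixed local step size can replace them on all datasets.

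## 5 Conclusions

**Summary.** Reweighting on top of FedAvg has two regimes, separated by the threshold (2). In one, FedFB converges to fair weights despite client drift. In the other, the disparity can be any smooth function of the weights. These are worst-case results. In particular, the dataset of Thm. 5 has small margins, noisy labels and large dissimilarity, and we make no claim about typical data.

**Open questions.** **(Theory)** We do not treat the boundary case $B=B^\star$. For finite $E$, our construction near the threshold uses many clients, and the exact threshold for a fixed number of clients is open. So is the effect of stochastic gradients. **(Algorithm)** Can a server detect from securely aggregated statistics that monotonicity has failed, and switch to drift correction only then?

## A Appendix - Convergence analysis

Throughout the appendix, $h=(\mu+\beta)/2$, and $\mathbf i$ is the imaginary unit. The disc $\mathbb D$ has center $c=1-\gamma h\in(0,1)$ and radius $r=\gamma(\beta-\mu)/2$. We put
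$$q_\pm=\sum_{0\le e<E}z_\pm^e,\qquad q_\circ=\sum_{0\le e<E}c^e .$$
The numbers $q_\pm$ belong to $\mathcal Q$, and $q_+>q_-$ when $E\ge2$. These facts include $E=\infty$.

### A.1 The derivative of the response

Let $w_{i,e}$, for $0\le e<E$, be client $i$'s local iterates started from $w(\theta)$. For $E=\infty$, let $w_{i,e}$ stand for the local minimizer. We say that the surrogates have *nonlinearity* at most $\nu$ if, for all $\theta$ and $u$,
$$\operatorname{avg}_i\max_e\|(G_i(w_{i,e})-G_i(w(\theta)))u\|\le\nu\|G(w(\theta))u\|.$$
Affine surrogates have $\nu=0$.

The map $w(\cdot)$ is continuous on $\Theta$, and it is $C^1$ in the interior by the implicit function theorem. Fix an interior point $\theta$ and a direction $u\ne0$. Let $g_i=G_i(w(\theta))u$ and $g=\operatorname{avg}_ig_i$. For finite $E$, set
$$S_{i,e}=\mathrm{Id}-\gamma\nabla^2f_i(w_{i,e}),\qquad P_i=S_{i,E-1}\cdots S_{i,0},\qquad Q_i=\sum_{e<E}S_{i,E-1}\cdots S_{i,e+1},$$
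where an empty product is $\mathrm{Id}$. For $E=\infty$, set $P_i=0$ and $Q_i=(\gamma\nabla^2f_i)^{-1}$, evaluated at the local minimizer. Let $P=\operatorname{avg}_iP_i$, so that $\|P\|\le z_+<1$.

Differentiating a local step along $u$ gives $\dot w_{i,e+1}=S_{i,e}\dot w_{i,e}-\gamma G_i(w_{i,e})u$. For $E=\infty$ we differentiate the local optimality conditions instead. In both cases,
$$(\mathrm{Id}-P)\dot w=-\gamma\big(\operatorname{avg}_iQ_ig_i+\Delta\big),\qquad\|\Delta\|\le q_+\nu\|g\|.$$
The $G_i$ are bounded along the local iterates, so the same computation shows that $w(\cdot)$ is Lipschitz on every instance. Define $y$ by $(\mathrm{Id}-P^\top)y=g$. Then $\|y\|\ge\|g\|/2$, and
$$\langle u,DZ(\theta)u\rangle=\langle g,\dot w\rangle=-\gamma\big(\operatorname{avg}_i\langle y,Q_ig_i\rangle+\langle y,\Delta\rangle\big).\tag{4}$$

### A.2 Reduction to the plane

For $a\ne0$, let $\hat a=a/\|a\|$. We fold $\mathbb R^d$ around the axis $a$ by the map
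$$\Phi_a(v)=\langle v,\hat a\rangle+\mathbf i\,\|v-\langle v,\hat a\rangle\hat a\|\in\mathbb C .$$

**Lemma 7.** *Suppose $g\ne0$. Then $|\arg\Phi_y(g)|\le\varphi$. Moreover, for each $i$ there is $q_i\in\mathcal Q$ with $\langle y,Q_ig_i\rangle=\|y\|\operatorname{Re}\big(q_i\Phi_y(g_i)\big)$.*

*Proof.* The map $\Phi_a$ preserves norms, is positively homogeneous, and is $1$-Lipschitz. If $S$ is symmetric with spectrum in $[z_-,z_+]$, then $\|Sv-cv\|\le r\|v\|$. Hence $|\Phi_a(Sv)-c\,\Phi_a(v)|\le r|\Phi_a(v)|$, which means that
$$\Phi_a(Sv)=z\,\Phi_a(v)\quad\text{for some }z\in\mathbb D.\tag{5}$$

Let $E$ be finite. Applying (5) repeatedly with $a=y$ gives $\Phi_y(P_i^\top y)=z_1\cdots z_E\|y\|$. So the angle between $y-P_i^\top y$ and $y$ is at most $\varphi$. The vectors within angle $\varphi<\pi/2$ of $y$ form a convex cone, and this cone therefore contains $g=\operatorname{avg}_i(y-P_i^\top y)$.

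The second claim is trivial if $g_i=0$. Otherwise, apply (5) with $a=g_i$ to the successive terms of
$$Q_i^\top y=y+S_{i,E-1}y+S_{i,E-2}S_{i,E-1}y+\cdots .$$
Adding the real parts gives $\langle Q_i^\top y,g_i\rangle=\|g_i\|\operatorname{Re}(q_i\Phi_{g_i}(y))$ for some $q_i\in\mathcal Q$. Finally, $\|g_i\|\Phi_{g_i}(y)=\|y\|\Phi_y(g_i)$.

For $E=\infty$ we have $y=g$, and the proof of (5) applies directly to the matrix $Q_i$ and the disc $\mathcal Q$. ∎

### A.3 Monotonicity and convergence

**Theorem 8 (Generalized version of Thm. 1).** *The conclusions of Thm. 1 hold for every $B$-dissimilar instance of nonlinearity at most $\nu$, provided that $E=1$ or*
$$B+\frac{2q_+\nu}{q_+-q_-}<B^\star .$$

We first record how the model follows the weights.

**Lemma 9.** *On every instance, FedFB satisfies $F(w_{t+1})-Z(\theta_t)\to0$. If $w_0=w(\theta_0)$, this difference is $O(\sup_s\alpha_s)$, uniformly in $t$ and $k$.*

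*Proof.* Let $K_w$ be a Lipschitz constant of $w(\cdot)$, and let $e_t=\|w_{t+1}-w(\theta_t)\|$. The contraction property and $\|\theta_t-\theta_{t-1}\|\le\alpha_{t-1}$ give $e_t\le z_+(e_{t-1}+K_w\alpha_{t-1})$. Hence $e_t\to0$. If $w_0=w(\theta_0)$, then $e_0=0$ and $e_t\le K_w\sup_s\alpha_s/(\gamma\mu)$. The iterates are bounded, and $F$ is Lipschitz on bounded sets. ∎

*Proof of Thm. 8.* By compactness, $\|G(w(\theta))u\|/\|u\|$ is bounded below by a positive constant. If $E=1$, then $DZ=-G^\top H^{-1}G$, where $H$ is the pooled Hessian, and (3) follows.

Let $E\ge2$. Put $b_i=\Phi_y(g_i)$ and $\zeta=\operatorname{avg}_i\langle y,Q_ig_i\rangle/\|y\|$. We have $\operatorname{Re}\Phi_y(g)=\operatorname{avg}_i\operatorname{Re}b_i$ and $0\le\operatorname{Im}\Phi_y(g)\le\operatorname{avg}_i\operatorname{Im}b_i$. So some $t\in[\frac12,1]$ satisfies
$$\operatorname{avg}_i\big(tb_i+(1-t)\bar b_i\big)=\Phi_y(g).$$
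Take any $s>\max\{\zeta,0\}/(q_+-q_-)$, and consider the family of pairs
$$(tb_i/I,\ q_i)\ \text{ and }\ ((1-t)\bar b_i/I,\ \bar q_i)\ \text{ for all }i,\qquad(s,\ q_-),\qquad(-s,\ q_+).$$
The second entries lie in $\mathcal Q$, which is closed under conjugation. The first entries sum to $\Phi_y(g)$. By Lemma 7, the real part of the sum of products is $\zeta-s(q_+-q_-)<0$.

The family is thus admissible in (2), which gives $B^\star\le B+2s/\|g\|$. Since $B<B^\star$, letting $s$ decrease to its lower bound yields
$$\zeta\ge\tfrac12(B^\star-B)(q_+-q_-)\|g\|.$$
By (4),
$$\langle u,DZ\,u\rangle\le-\frac\gamma2\Big[\tfrac12(B^\star-B)(q_+-q_-)-q_+\nu\Big]\|g\|^2,$$
and the bracket is positive. Integrating along segments gives (3), which also shows that a fair weight is unique.

Now let $d_t=\|\theta_t-\theta^\star\|$ and fix $\delta>0$. By (3) and Lemma 9, whenever $t$ is large and $d_t\ge\delta$,
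$$\langle F(w_{t+1}),\theta_t-\theta^\star\rangle\le-\sigma\delta^2/2.$$
Let $C$ bound $\|F(w_{t+1})\|_*$. Projection is nonexpansive and $\alpha_t\to0$, so for such $t$,
$$d_{t+1}^2\le d_t^2-\alpha_t\sigma\delta^2/C+\alpha_t^2\le d_t^2-\alpha_t\sigma\delta^2/(2C).$$
Since $\sum_t\alpha_t=\infty$, we have $d_t<\delta$ infinitely often. Since $d_{t+1}\le d_t+\alpha_t$ always, $\limsup_td_t\le\delta$. Hence $\theta_t\to\theta^\star$, and Lemma 9 gives $F(w_t)\to0$. ∎

## B Appendix - Constructions above the threshold

We use two operations on instances with the same number of clients.

- **Direct sum.** Adding objectives on disjoint blocks of coordinates adds their responses.
- **Scaling by $R>0$.** Replacing $L_i$ and $F_i$ by $R^2L_i(\cdot/R)$ and $R^2F_i(\cdot/R)$ preserves the Hessian bounds and the dissimilarity. It multiplies $G_i$ by $R$ and the response by $R^2$.

We first build a block with the wrong slope and cancel it against an ordinary block. The result has zero response, but nonzero gradients of small dissimilarity. We then add a small block that has the desired response.

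Replacing $L_i$ by $L_i-\langle\theta^\circ,F_i\rangle$ translates the weights, so we assume $\theta^\circ=0$. Call a block *centered* if its surrogates are linear and its pooled minimizer at $\theta=0$ is the origin. The number of clients will be even. We fix signs $s_i=\pm1$ with sum zero, and put $t_e=(1-c^e)/h$, a strictly increasing sequence with $t_0=0$.

### B.1 A block with zero response

**Lemma 10.** *Let $B>B^\star$, $m=1$, and let $\Theta$ be a bounded interval. There is a centered block on $\mathbb R^2$, with dissimilarity $B'<B$, whose response is $b\theta$ for some $b>0$.*

*Proof.* Choose a family $(g_j,q_j)_{j\le n}$ in (2) with $\sum_jg_j=e^{\mathbf i\psi}$ and $\sum_j|g_j|=B'<B$. Identify $\mathbb R^2$ with $\mathbb C$. We first treat finite $E$.

*Choice of matrices.* The set of values of $\arg(1-z_1\cdots z_E)$ is connected and symmetric, so it equals $[-\varphi,\varphi]$. Choose $z_1,\dots,z_E$ with $\arg(1-z_1\cdots z_E)=\psi$. Move these points, and the points defining the $q_j$, slightly into the interior of $\mathbb D$. Rotate all $g_j$ by the resulting change of $\psi$. The inequality $\operatorname{Re}\sum_jq_jg_j<0$ persists.

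For any vector $v$ and any interior point $z$ of $\mathbb D$, some symmetric $S$ with spectrum in $(z_-,z_+)$ satisfies $Sv=zv$. Indeed, take $c\,\mathrm{Id}$ plus $|z-c|$ times a suitable reflection.

Give client $j\le n$ the surrogate vector $a_j=Ig_j$. The recursion $v_1=g_j$, $v_{e+1}=S_{j,e}v_e+g_j$ ends at $v_E=Q_jg_j$. So we can choose $S_{j,1},\dots,S_{j,E-1}$ successively to obtain $Q_jg_j=q_jg_j$. Let $S_{j,0}=c\,\mathrm{Id}$.

Give each remaining client the vector $a_i=0$ and a common sequence of matrices with $P_i^\top1=z_1\cdots z_E$. Then $\operatorname{avg}_ia_i=e^{\mathbf i\psi}$ and $\operatorname{avg}_i\|a_i\|=B'$.

As $I\to\infty$, the vector $y=(\mathrm{Id}-P^\top)^{-1}e^{\mathbf i\psi}$ tends to the positive real number $1/|1-z_1\cdots z_E|$. We can therefore fix an even $I$ for which the slope in (4),
$$b_0=-\gamma\Big\langle y,\sum_jq_jg_j\Big\rangle,$$
is positive.

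*Choice of losses.* Start with the losses $\frac h2\|v\|^2-s_i\operatorname{Re}v$. From the origin, the local iterates are the distinct points $s_it_e$. Let $H_{i,e}=(\mathrm{Id}-S_{i,e})/\gamma$, which has spectrum in $(\mu,\beta)$. For each $e<E$, add to client $i$'s loss the term
$$\tfrac12\chi(\|x\|)\,\langle x,(H_{i,e}-h\,\mathrm{Id})x\rangle,\qquad x=v-s_it_e .$$
Here $\chi(t)=\chi_0(\eta\log(t/r_0))$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $(-\infty,-1]$, and equals $0$ on $[0,\infty)$. The radius $r_0$ is small enough to make the supports disjoint.

Since $|t\chi'|+|t^2\chi''|=O(\eta)$, the new Hessian is $\chi H_{i,e}+(1-\chi)h\,\mathrm{Id}+O(\eta)$. Its spectrum lies in $[\mu,\beta]$ for small $\eta$. The gradients at the points $s_it_e$, $e<E$, are unchanged. So at $\theta=0$ the origin is both the fixed point and the pooled minimizer.

Near each of these points, the loss is exactly quadratic with Hessian $H_{i,e}$. Take $F_i(v)=\delta\langle a_i,v\rangle$. For small $\delta$ and all $\theta\in\Theta$, the fixed point of the linearized system and its local iterates stay in the quadratic neighborhoods. By uniqueness this is the true fixed point, and the response is exactly $\delta^2b_0\theta$.

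*The case $E=\infty$.* The same reflection argument gives symmetric matrices $Q_j$ with spectrum in $[q_-,q_+]$ and $Q_jg_j=q_jg_j$. Take any even $I\ge n$ and the same vectors $a_i$. Use the losses $\frac12\langle v,(\gamma Q_j)^{-1}v\rangle$ for $j\le n$, and $\frac h2\|v\|^2$ for the other clients. Now $\psi=0$ and $y=1$, so the slope is $-\gamma\operatorname{Re}\sum_jq_jg_j>0$. ∎

**Lemma 11.** *For $B>B^\star$ and any $m$ and $\Theta$, there is a centered block on $\mathbb R^{3m}$ that is $B'$-dissimilar for some $B'<B$ and has response identically zero.*

*Proof.* Apply Lemma 10 to an interval containing all coordinates of points of $\Theta$. Write its surrogates as $\langle a_i,v\rangle$. Let $\bar a=\operatorname{avg}_ia_i$ and $N=\operatorname{avg}_i\|a_i\|=B'\|\bar a\|$.

Add a scalar coordinate $x$ with loss $hx^2/2$ and surrogate $\xi\|a_i\|x$, where $\xi=\sqrt{hb}/N$. All clients have the same curvature in $x$, so the fixed point in $x$ is the pooled minimizer. Its response is $-(\xi N)^2\theta/h=-b\theta$, and the total response vanishes.

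The surrogate gradients $(a_i,\xi\|a_i\|)$ have average norm $N\sqrt{1+\xi^2}$. Their average has norm at least $\|\bar a\|\sqrt{1+\xi^2}$. So the dissimilarity is at most $B'$.

Finally, take one copy for each coordinate of $\theta$. In a direction $u$, all of these norms are multiplied by $\|u\|$, and their ratio is unchanged. ∎

### B.2 A block with prescribed response

**Lemma 12.** *Let $E\ge2$ and let $I$ be even. For all small $\tau>0$, there is a centered block with coordinates $(p,x)\in\mathbb R^{m+1}\times\mathbb R^m$ whose fixed point is $(0,\tau V(\theta))$ and whose response is $\tau^2V(\theta)$.*

*Proof.* Write $p=(p_0,\dots,p_m)$ and $\tilde\theta=(1,\theta)$. We use the objectives
$$f_i=\Psi(p,x)-s_i\langle\tilde\theta,p\rangle+\tau\langle\theta,x\rangle .$$
The surrogates are linear, and $F=\tau x$. Let $\chi$ be a smooth compactly supported function on $\mathbb R^m$ that equals $1$ on the unit ball.

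For finite $E$, take
$$\Psi=\tfrac h2(\|p\|^2+\|x\|^2)+\tau\chi(x)\langle x,W(p)\rangle .$$
Here $W$ is smooth, even and compactly supported. It vanishes when $|p_0|\le(t_{E-2}+t_{E-1})/2$, and it satisfies
$$W(t_{E-1}\tilde\theta)=-q_\circ\,(\theta+hV(\theta))\qquad(\theta\in\Theta).$$
The Hessian of $\Psi$ is $h\,\mathrm{Id}+O(\tau)$, and $\nabla\Psi(0)=0$. So the block is valid and centered.

Start a round at $(0,\tau V(\theta))$. The term containing $W$ is inactive during the first $E-1$ steps. After these steps, client $i$ has $p=s_it_{E-1}\tilde\theta$, and all clients have the same $x=O(\tau)$. Since $W$ is even, the values of $p$ after the last step are opposite for opposite signs $s_i$, so they average to zero. The final value of $x$ is
$$c^E\tau V-\gamma q_\circ\tau\theta+\gamma\tau q_\circ(\theta+hV)=\tau V,$$
because $\gamma hq_\circ=1-c^E$. The starting point is therefore the fixed point.

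For $E=\infty$, let $\Psi$ be the convex conjugate of
$$\Omega(a,b)=\tfrac1{2h}(\|a\|^2+\|b\|^2)+\tau\chi(b)\langle b,W(a)\rangle.$$
Now $W$ is smooth, even and compactly supported, with $W(0)=0$ and $W(\tilde\theta)=V(\theta)+\theta/h$ on $\Theta$. For small $\tau$, the Hessian of $\Omega$ has spectrum in $[1/\beta,1/\mu]$. So $\Psi$ is smooth with the required Hessian bounds, and $\nabla\Psi(0)=0$. Client $i$'s minimizer is $\nabla\Omega(s_i\tilde\theta,-\tau\theta)$. Its $p$-part is odd in $s_i$, and its $x$-part is $\tau V(\theta)$. ∎

*Proof of Thm. 2.* Since $B^\star<\infty$, Proposition 4 gives $E\ge2$. Take the direct sum of the block of Lemma 11, with average gradient matrix $G^0$, and the block of Lemma 12 scaled by $R$. Then
$$\operatorname{avg}_i\|G_iu\|\le B'\|G^0u\|+O(R)\|u\|,\qquad\|Gu\|\ge\|G^0u\|.$$
The norm $\|G^0u\|$ is a positive multiple of $\|u\|$, so the sum is $B$-dissimilar for small $R$. Its response is $R^2\tau^2V$. Scaling the whole instance by $1/(R\tau)$ gives $Z=V$.

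Both blocks are centered, so $Z_{\rm cen}(0)=0$. The case $E=1$ of Thm. 8 gives (3) for $Z_{\rm cen}$. ∎

### B.3 Proof of Corollary 3

For the upper bound, we use the classical center-of-gravity method. Retrain at the centroid $\theta$ of the remaining set, and stop if $\|Z(\theta)\|\le\varepsilon$. Otherwise keep the points $\theta'$ with $\langle Z(\theta),\theta'-\theta\rangle\ge0$. By (3),
$$\langle Z(\theta),\theta^\star-\theta\rangle\ge\sigma\|Z(\theta)\|^2/K^2.$$
So no point within distance $\sigma\varepsilon/K^2$ of $\theta^\star$ is ever removed. By convexity, these points make up at least a fraction $\min\{1,\sigma\varepsilon/(K^2\operatorname{diam}\Theta)\}^m$ of the volume of $\Theta$. Each side of a hyperplane through the centroid of a convex body holds at least a fraction $1/e$ of its volume (Grünbaum, 1960). The bound follows.

For the lower bound, pack $N=\Omega(\varepsilon^{-m})$ disjoint balls of radius $4\varepsilon$ into $\Theta$, with centers $\theta^{(j)}$. Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$ and $\|\nabla\chi\|\le2$. The fields
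$$V_j(\theta)=2\varepsilon\Big(1-\chi\Big(\frac{\theta-\theta^{(j)}}{4\varepsilon}\Big)\Big)e_1$$
are $1$-Lipschitz, and $V_j(\theta^{(j)})=0$. Realize them by the construction above, with common values of $\tau$ and $R$.

The answer to a retraining then depends on $j$ only through $V_j(\theta)$, which equals $2\varepsilon e_1$ outside ball $j$. A correct output must lie in ball $j$. So a deterministic server with $n$ retrainings succeeds for at most $n+1$ values of $j$. Averaging over a uniform $j$ and the server's randomness gives $n+1\ge N/2$. ∎

## C Appendix - Values of the threshold

*Proof of Proposition 4.* If $E=1$, then $\mathcal Q=\{1\}$ and no family is admissible in (2). Let $E\ge2$.

Suppose first that $\mathcal Q$ in (2) is replaced by a disc with center $x>0$ and radius $ax$. For $\sum_jg_j=e^{\mathbf i\psi}$, the minimum of $\operatorname{Re}\sum_jq_jg_j$ over the $q_j$ is $x(\cos\psi-a\sum_j|g_j|)$. It is attained on the boundary circle. The sum $\sum_j|g_j|$ can take any value at least $1$. Hence, for the disc or its boundary, the infimum is
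$$\max\{1,\cos\varphi/a\}.\tag{6}$$
This proves the second statement.

For finite $E$, take a symmetric $2\times2$ matrix $S$ with eigenvalues $z_\pm$. It acts on each vector of $\mathbb C$ as multiplication by some element of $\mathbb D$. As its eigenbasis rotates, $\sum_{e<E}S^e1$ and $S^E1$ trace the circles with diameters $[q_-,q_+]$ and $[z_-^E,z_+^E]$. So $\mathcal Q$ contains the first circle, and the products $z_1\cdots z_E$ cover the second.

Conversely, expanding around $c$ shows that $|z_1\cdots z_e-c^e|\le z_+^e-c^e$. In particular, $\mathcal Q$ lies in the disc with center $q_\circ$ and radius $q_+-q_\circ$.

The infimum (2) can only decrease when $\mathcal Q$ or $\varphi$ grows. Thus (6) gives
$$\max\Big\{1,\frac{\sqrt{1-b_2^2}}{a_2}\Big\}\le B^\star\le\max\Big\{1,\frac{\sqrt{1-b_1^2}}{a_1}\Big\},$$
where
$$a_1=\frac{q_+-q_-}{q_++q_-},\quad b_1=\frac{z_+^E-z_-^E}{2-z_+^E-z_-^E},\quad a_2=\frac{q_+-q_\circ}{q_\circ},\quad b_2=\frac{z_+^E-c^E}{1-c^E}.$$
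This completes the first statement.

As $\gamma\beta E\to0$, both $a_1$ and $a_2$ equal $(1+o(1))\gamma(\beta-\mu)(E-1)/4$. Both $b_1$ and $b_2$ tend to $(\kappa-1)/(\kappa+1)$. This gives the third statement.

For the fourth, $z_-=0$ and $z:=z_+=1-1/\kappa$. We have $1-z^2\le2/\kappa$, and $2+z\le3z(2-z^2)$ on $[\frac12,1]$. Therefore
$$\frac{\sqrt{1-b_1^2}}{a_1}=\frac{2\sqrt{1-z^2}\,(2+z)}{z(2-z^2)}\le\sqrt{72/\kappa}\le1 .\qquad∎$$

## D Appendix - Logistic regression

### D.1 Proof of Thm. 5

We may assume $\varepsilon<1$. Write the logistic loss at score $z$ as $\omega(z)-(y-\frac12)z$, where $\omega(z)=\log(2\cosh(z/2))$. The derivative $\omega'(z)=\frac12\tanh(z/2)$ is odd.

Call a feature vector *paired* if it occurs equally often with both labels. A paired vector $x$ of mass $M$ in group $a$ adds $(M/A)\,\omega(\langle x,w\rangle)$ to the loss and $(M/2)\langle x,w\rangle$ to $D_{i,a}$.

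**The dataset.** Write $w=(p,u,v)\in\mathbb R^{m+1}\times\mathbb R^m\times\mathbb R$. Let $e_0,\dots,e_m$ and $e'_1,\dots,e'_m$ be the standard bases of the first two factors, and let $e'_0=0$. Client $s\in\{+1,-1\}$ has the following distribution in group $a$.

| Mass | Feature vector | Label |
|---|---|---|
| $\rho$ | $(se_0,0,0)$ | $1$ |
| $\rho$ | $(0,0,1)$ | $1$ |
| $\rho$ | $(-se_a,0,0)$ if $a\ge1$, and $0$ if $a=0$ | paired |
| $\tau$ | $(s\xi_jb_j,\,b'_j,\,0)$, with $j$ uniform in $\{1,\dots,J\}$ | paired |
| $1-3\rho-\tau$ | $\delta\,(0,\,e'_a,\,\delta't)$, with $t$ uniform on a grid | paired |

The grid is equally spaced and symmetric in $[-1,1]$, and it omits $0$. The vectors $b_j$ and $b'_j$ have norm at most $\frac12$. We set
$$\delta=\frac{2\eta\tau}{1-3\rho-\tau},\qquad\delta'=\frac{\eta\tau}{2\mu v^*},$$
where $v^*>0$ minimizes $\frac\mu2v^2+\rho(\omega(v)-v/2)$.

Fix a rational $\rho\in(0,\varepsilon/24)$. We choose $b_j$, $b'_j$ and $\eta>0$ below, and a small rational $\tau$ last. All masses are rational, so the table describes a finite dataset.

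The signs $\xi_j=\pm1$ only decide which client receives $(b_j,b'_j,0)$ and which receives $(-b_j,b'_j,0)$. They specify the split and leave the pooled data unchanged. The label counts agree across clients and groups.

Up to an additive constant in the loss, we obtain
$$\begin{aligned}
L_s={}&\tfrac\mu2\|w\|^2+\rho\big(\omega(p_0)-\tfrac s2p_0\big)+\rho\big(\omega(v)-\tfrac12v\big)+\tfrac\rho A\sum_{a\ge1}\omega(p_a)\\
&+\tau\operatorname{avg}_j\omega\big(s\xi_j\langle b_j,p\rangle+\langle b'_j,u\rangle\big)+\mathcal R(u,v),\\
F_{s,a}={}&-\tfrac{s\rho}2p_a+\eta\tau u_a .
\end{aligned}$$
The term $\mathcal R$ comes from the last row, and $\nabla\mathcal R=O(\tau^2)$ on bounded sets. The global surrogate is $F=\eta\tau u$.

**The unperturbed iterates.** At $\tau=0$, the objectives separate by coordinate. The fixed point is $(0,0,v^*)$, and client $s$ has local iterates $(s\,p^e(\theta),0,v^*)$, where
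$$p^0=0,\qquad p^1(\theta)=\tfrac{\gamma\rho}2(1,\theta).$$
The zeroth coordinate of $p^e$ does not depend on $\theta$. It increases strictly with $e$, because its update map is strictly increasing and its first step is positive. The sets $p^e(\Theta)$, for $1\le e<E$, thus lie on distinct hyperplanes inside $\{p_0>0\}$.

**First-order expansion.** For $\tau>0$, the gradients change by $O(\tau)$ on bounded sets. By the contraction property, so do the fixed point and its local iterates, uniformly in $\theta$ and $\xi$. Define
$$N_\xi(p)=\operatorname{avg}_j\xi_j\,b'_j\,\omega'(\langle b_j,p\rangle).$$
On both clients, the $u$-part of local step $e$ is
$$u\mapsto z_+u-\gamma\tau\big(\eta\theta+N_\xi(p^e(\theta))\big)+O(\tau^2).$$
Solving the fixed point equation gives
$$u(\theta)=-\frac\tau\mu\Big[\eta\theta+\sum_{e<E}\pi_eN_\xi(p^e(\theta))\Big]+O(\tau^2),\qquad\pi_e=\frac{z_+^{E-1-e}}{q_+}>0.\tag{7}$$
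For $E=1$ the sum vanishes, since $N_\xi(0)=0$.

**Choosing the split.** Given $V$, define $U(p^1(\theta))=-(\theta+V(\theta))/\pi_1$, and let $U=0$ on $p^e(\Theta)$ for $2\le e<E$. This is a continuous function on a compact subset of $\{p_0>0\}$. It therefore extends to an odd continuous function on $\mathbb R^{m+1}$.

We approximate $U$ by the differentiation argument of Leshno et al. (1993). On any ball centered at the origin, the closed span of the functions $p\mapsto\omega'(\langle b,p\rangle)$, $\|b\|\le\frac12$, contains their derivatives in $b$ at $b=0$. All odd Taylor coefficients of $\tanh$ are nonzero, so this span contains every monomial of odd degree. By the Weierstrass theorem, it contains every odd continuous function.

Hence $U$ is uniformly approximated by sums $\sum_{l=1}^nx_l\,b'_l\,\omega'(\langle b_l,p\rangle)$. By passing to a finite net of $\mathcal V$, we can use one list $(b_l,b'_l)_{l\le n}$ and uniformly bounded coefficients $x_l$ for all $V\in\mathcal V$.

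Choose $\eta$ so that $\eta n|x_l|\le1$ always. Form the list of length $J$ by repeating each pair $J/n$ times. For a given $V$, choose the signs of the copies of pair $l$ so that their average is as close as possible to $\eta nx_l$. For a fine net, a good approximation and a large $J$, this gives
$$\Big\|\eta^{-1}\sum_{e<E}\pi_eN_\xi(p^e(\theta))+\theta+V(\theta)\Big\|_\infty\le\frac\varepsilon4\qquad(\theta\in\Theta).$$
By (7), the vector $\hat u=\mu u(\theta)/(\eta\tau)$ is within $\varepsilon/4+O(\tau)$ of $V(\theta)$. Under centralized training it is within $O(\tau)$ of $-\theta$. The response equals $c_0\hat u$ with $c_0=\eta^2\tau^2/\mu$, which proves the claims about the surrogate.

**The true gaps.** A sample from the last row in group $a\ge1$ is accepted exactly when
$$t>-\frac{u_a}{\delta'v}=-2\hat u_a(1+O(\tau)).$$
Since $|V_a|\le\frac12$, a fine grid makes the acceptance rate of this row differ from $\frac12+V_a(\theta)$ by at most $\varepsilon/2+O(\tau)$. In group $0$ the rate is $\frac12$.

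The other rows have total mass $3\rho+\tau$, and they add an error of at most $2(3\rho+\tau)\le\varepsilon/4+2\tau$. For small $\tau$, the total error is at most $\varepsilon$. The centralized case is identical, with $-\theta$ in place of $V(\theta)$. ∎

### D.2 Proof of Corollary 6

For two groups, $\Theta=[-\frac12,\frac12]$. Apply Thm. 5 to $V(\theta)=\min\{\theta+2\varepsilon,\frac12\}$. Then $|\mathrm{Gap}(0)|\le3\varepsilon$, and $Z\ge c_0\varepsilon$ on $[0,\frac12]$.

By Lemma 9, if $\sup_t\alpha_t$ is small, then $F(w_{t+1})>0$ whenever $\theta_t\ge0$. So $\theta_t$ increases by $\alpha_t/\sqrt2$ at each update until it reaches $\frac12$, where it stays. The models converge to $w(\frac12)$, whose gap is at least $\frac12-\varepsilon$.

For three groups, choose $\bar\theta\ne0$ such that, with $R=\|\bar\theta\|$, the ball of radius $2R$ around $\bar\theta$ lies in $\Theta$. Put $x=\theta-\bar\theta$, and let $x^\perp$ be its rotation by a right angle. Let $V$ be a small positive multiple of
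$$x^\perp+(1-\|x\|/R)\,x .$$
The annulus $R/2\le\|x\|\le3R/2$ contains $\theta_0=0$. The field $V$ points strictly into this annulus near both boundary circles, and its angular component is bounded below by a positive constant throughout.

Apply Thm. 5 with a small $\varepsilon$. By Lemma 9, the same strict inequalities hold for $F(w_{t+1})/c_0$ when $\sup_t\alpha_t$ is small. The iterates then stay in the annulus, and their angle increases by at least a constant times $\alpha_t$ at each update. Since $\sum_t\alpha_t=\infty$, they wind around it infinitely often. ∎
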